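\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Kb}{\overline{\mathbb{K}}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\tp}{^{\top}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Direct Sum Decomposition of Arbitrary Tensors\\ in Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of writing a symmetric tensor $T\in\K^n\otimes\K^n\otimes\K^n$ as a sum of as many tensors as possible that live in linearly independent subspaces. Koiran and Saha solved it in linear time under the promise that every summand has rank one. Without a promise, the known algorithms solve a linear system in $n^2$ unknowns.

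We give a randomized algorithm which takes an \emph{arbitrary} symmetric tensor, performs $O(n^3)$ arithmetic operations, and returns a matrix whose eigenspaces are exactly the subspaces of the finest decomposition.
\begin{itemize}
\item The running time is linear in the size of the input, and this is optimal. Neither fast matrix multiplication nor root finding is used.
\item Nothing is assumed about the summands. They may have any dimension and any rank, and their Hessians may vanish identically.
\item The result extends to ordinary tensors and to every fixed order. It also splits any finite-dimensional algebra, for instance a Lie algebra, into indecomposable ideals in linear time plus one univariate factorization.
\end{itemize}
The main obstacle is that all linear combinations of the slices may have rank $O(\sqrt n)$, while linear time pays for only a constant number of dense combinations. We construct a chain of increasingly sparse combinations, of total cost $O(n^3)$, and lift a decomposition along this chain.
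\end{abstract}

\section{Introduction}

\subsection{Direct sums of symmetric tensors}

Let $\K$ be a field with algebraic closure $\Kb$, and let $T\in(\K^n)^{\otimes3}$ be a nonzero symmetric tensor. Its \emph{essential space} is the smallest subspace $F\subseteq\K^n$ such that $T\in F^{\otimes3}$. A \emph{direct sum decomposition} of $T$ is an expression
\begin{equation}\label{eq:dec}
T=T^1+\dots+T^s
\end{equation}
where the $T^i$ are nonzero symmetric tensors whose essential spaces $E_1,\dots,E_s$ are linearly independent. In this case $F=E_1\oplus\dots\oplus E_s$. The tensor is \emph{indecomposable} if~\eqref{eq:dec} forces $s=1$. Every tensor has a unique decomposition into indecomposable summands~\cite{Har75}, which we call its \emph{finest decomposition}.

Over $\C$, finding~\eqref{eq:dec} means finding a change of variables that turns a cubic form into a sum of forms in disjoint sets of variables. Such forms are also called Sebastiani--Thom sums. When all the $E_i$ are lines, \eqref{eq:dec} is an \emph{undercomplete decomposition} $T=\sum_{i=1}^r u_i^{\otimes3}$ with independent $u_i$, and $T$ is called $r$-diagonalisable. Koiran and Saha~\cite{KS22,KS24} showed that this case can be solved in linear time. In this paper we show that linear time suffices for every tensor.

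\subsection{The decomposition problem}

The spaces $E_i$ cannot be found by field operations alone. For instance, let $\varphi$ be a separable polynomial and consider the trilinear form $\Tr(abc)$ on $\K[t]/(\varphi)$. Its summands over $\Kb$ correspond to the roots of $\varphi$, and its summands over $\K$ to the irreducible factors of $\varphi$. We therefore separate the tensor problem from this univariate problem.

\begin{definition}[Splitting operator]
Let~\eqref{eq:dec} be the finest decomposition of $T$ over $\Kb$. A \emph{splitting operator} for $T$ is a $\K$-linear map $X:F\to F$ which is diagonalisable over $\Kb$ and whose eigenspaces are $E_1,\dots,E_s$.
\end{definition}

The number $s$ of summands is the degree of the minimal polynomial of $X$. If $P_i$ projects onto $E_i$ and vanishes on the other $E_j$, then $T^i=(P_i\otimes I\otimes I).T$. Any entry of $T^i$ is then available for $O(n)$ operations. Accordingly, to \emph{compute a decomposition} will mean to compute bases of the spaces $E_i$.

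\subsection{Results and Techniques}

\textbf{Model of Computation:} Unless stated otherwise, we count exact arithmetic operations and zero tests in $\K$. The algorithm can also draw uniformly random elements from a finite set $\Sigma\subseteq\K$.

Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\K$ be any field and let $T\in(\K^n)^{\otimes3}$ be any nonzero symmetric tensor. With probability $1-O(n^2/|\Sigma|)$, Algorithm~\ref{alg:main} outputs a basis of the essential space of $T$ and a splitting operator for $T$. It performs $O(n^3)$ operations.
\end{theorem}

Every algorithm for this problem must read $\Omega(n^3)$ entries of $T$. Over $\C$ this remains true for well-conditioned diagonalisable tensors (Section~\ref{sec:lower}).

For an ordinary (not necessarily symmetric) tensor there is one essential space in each mode, and a direct sum decomposition requires independence in each mode. By an \emph{algebra} we mean a vector space with an arbitrary bilinear product, given by its $n^3$ structure constants.

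\begin{theorem}\label{thm:general}
Fix $d\ge3$ and let $\K$ be infinite. The following can be computed with probability at least $0.99$, using the factorization of one polynomial of degree at most $n$ over $\K$:
\begin{enumerate}
\item[(a)] the finest decomposition over $\K$ of a symmetric or ordinary tensor in $(\K^n)^{\otimes d}$, in $O(n^d)$ operations;
\item[(b)] a decomposition of an $n$-dimensional algebra over $\K$ as a direct sum of indecomposable ideals, in $O(n^3)$ operations.
\end{enumerate}
Over a finite field $\mathbb F_q$, the same bounds multiplied by $\log^{O(1)}(nq)$ hold for the number of bit operations, factorization included.
\end{theorem}

Over $\C$ no root-finding oracle is needed. Let $P_i$ be the projection onto $E_i$ which vanishes on the other $E_j$ and on the Hermitian complement of $F$. Let $T_{MM}(n)$ be the cost of stable matrix multiplication, as in~\cite{BGKS,KS24}.

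\begin{theorem}\label{thm:complex}
Let $T\in(\C^n)^{\otimes3}$ be a nonzero symmetric tensor.
\begin{enumerate}
\item[(a)] Given $B\ge\max_i\|P_i\|$ and $0<\varepsilon<1/2$, all the $P_i$ can be computed up to error $\varepsilon$ in operator norm, with probability $1-O(1/n)$, in
\[
O\Big(n^3+T_{MM}(n)\log^2\frac{nB}{\varepsilon}\Big)
\]
operations. Here we allow real arithmetic, comparisons, square roots and Gaussian samples.
\item[(b)] If the entries of $T$ are integers of at most $\tau$ bits, then $\dim F$ and the number $s$ of summands over $\C$ can be computed with probability at least $0.99$ in $n^3\tau\log^{O(1)}(n\tau)$ bit operations.
\end{enumerate}
\end{theorem}

Part (a) extends the running time of~\cite{KS22} from diagonalisable tensors to all tensors. For an $r$-diagonalisable tensor, $\max_i\|P_i\|$ is at most the condition number $\kappa(T)$ of~\cite{KS24}. Part (b) decides in quasi-linear time whether a cubic form is a direct sum over $\C$ (that is, $s\ge2$). It also decides whether the form is a sum of independent cubes ($s=\dim F$), a problem solved in polynomial time in~\cite{KSk21,KS23}.

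One feature of~\cite{KS22,KS24} is not extended here. Those algorithms tolerate a small amount of noise. Ours takes an exact input and makes exact rank decisions, and we make no claim about its numerical stability.

To our knowledge, all previous algorithms that work for every input compute the \emph{centre} (or \emph{centroid}) of the tensor. When $F=\K^n$ and $T_1,\dots,T_n$ are the slices of $T$, this is the algebra
\begin{equation}\label{eq:centre}
Z(T)=\{X\in M_n(\K): XT_k=T_kX\tp\text{ for all }k\}.
\end{equation}
Its idempotents describe the decompositions of $T$~\cite{Har75}. This method is used for forms in~\cite{Sax06,HLYZ22}, for more general functions in~\cite{HLXY26}, for bilinear maps and groups in~\cite{Wil10}, and for Lie algebras in~\cite{RWZ88,dG00}. The system~\eqref{eq:centre} has $n^2$ unknowns and $\Theta(n^3)$ equations, so Gaussian elimination costs $O(n^7)$. Randomization and fast linear algebra~\cite{CKL13} bring this down to about $n^{2\omega}$. This is at least $n^4$, whatever the value of the matrix multiplication exponent $\omega$. Our algorithm does not solve~\eqref{eq:centre}.

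Other methods apply under non-degeneracy assumptions. Kayal~\cite{Kay11} factors the Hessian determinant. When the slices span an invertible matrix, the simultaneous diagonalisation algorithm~\cite{LRA93} extends from rank-one terms to blocks; see~\cite{DL08}, and~\cite{KO25} for a different block generalization. Such assumptions exclude many tensors. Cubics with $F=\K^n$ and vanishing Hessian exist for $n\ge5$, as was already known to Gordan and Noether~\cite{GN76}. A good example to keep in mind is
\begin{equation}\label{eq:example}
f=\sum_{1\le i\le j\le h}z_{ij}u_iu_j .
\end{equation}
It has $n=h(h+3)/2$ essential variables, but every linear combination of its slices has rank at most $2h=O(\sqrt n)$. The same phenomenon occurs for ordinary tensors with summands of unbalanced format, and for nilpotent Lie algebras with a large derived algebra.

\subsubsection{Outline of the Algorithm}

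Write $T(x)=\sum_kx_kT_k$. Call a diagonalisable operator \emph{separating} if each of its eigenspaces lies inside one of the unknown spaces $E_i$. The algorithm has four steps.
\begin{enumerate}
\item[(i)] Pick random vectors $x_1,x_2,\dots$ and build the spaces $F_m=\sum_{j\le m}\im T(x_j)$, until $F_m=F$.
\item[(ii)] Find a separating operator on $F_1$.
\item[(iii)] For $m\ge2$, find a complement of $F_{m-1}$ in $F_m$ which respects the unknown decomposition, and a separating operator on this complement.
\item[(iv)] Assemble these operators into one operator on $F$. Merge those of its eigenvalues that are linked by $T$.
\end{enumerate}

\subsubsection{The algorithm in more detail}

\textbf{The Kernel Chain.} For~\eqref{eq:example}, step (i) needs $\Omega(\sqrt n)$ matrices $T(x_j)$, and each of them costs $\Theta(n^3)$ operations. However, the part of $T$ that has not been seen after $m$ steps lives, in two of its three modes, in a space $W_m$ of dimension $\dim F_m-\dim F_{m-1}$. The next step therefore needs only $\dim W_m$ coordinate slices. These dimensions add up to at most $n$.

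\textbf{A Pencil Without an Invertible Slice.} The usual operator $T(y)T(x_1)^{-1}$ is not defined on $F_1$ for a random $y$. We draw $y$ from the subspace of those vectors for which it is defined. This subspace may be small, but it always contains the unknown components of $x_1$. This is enough to give different summands disjoint spectra. Sivan~\cite{Siv26} also chooses a second contraction inside a subspace determined by the first, for a different decomposition problem.

\textbf{Lifting.} Step (iii) is the core of the proof. The obvious complement of $F_{m-1}$ differs from a correct one by an unknown matrix $A$. One sparse slice reveals $A+A\tp$, up to a block diagonal term. Using the separating operator $D$ found so far, we design a second sparse slice which reveals $DA+A\tp D\tp$. Together they determine the off-diagonal blocks of $A$, and the diagonal blocks do no harm.

\textbf{Avoiding Eigenvalues.} Merging eigenvalues is a connectivity problem in a graph whose vertices are eigenvectors that we cannot compute. We express it as a linear system over $\K$ with $O(n)$ unknowns, built from two random vectors. In an eigenbasis, this system is a weighted Laplacian of the graph.

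\subsection{Organization of the paper}

Section~\ref{sec:prelim} fixes notation and collects some linear algebra. Section~\ref{sec:merge} shows how to merge eigenvalues, and Section~\ref{sec:chain} constructs the kernel chain. Theorem~\ref{thm:main} is proved in Section~\ref{sec:main}. Theorems~\ref{thm:general} and~\ref{thm:complex} and the lower bound are proved in Section~\ref{sec:ext}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Slices}\label{sec:slices}

Let $E=\K^n$ and let $V=E^*$, also identified with $\K^n$. We write $U^\perp$ for the annihilator of a subspace $U$. From now on every matrix $T(x)$, $x\in V$, is called a slice, and is viewed as a map $V\to E$. The space $F$ is the sum of the images of the slices. The symmetry of $T$ gives
\begin{equation}\label{eq:sym}
T(x)\tp=T(x),\qquad T(x)y=T(y)x .
\end{equation}

A symmetric matrix $M$ satisfies $\im M=(\ker M)^\perp$. If $\im M\subseteq W$, then $Mx$ depends only on the restriction $x|_W$, so we can view $M$ as a map $W^*\to W$. An operator $D$ on $W$ is \emph{compatible} with $M$ if $DM=MD\tp$. In that case every polynomial in $D$ is compatible with $M$.

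A \emph{normalised basis} of a $w$-dimensional subspace $W\subseteq E$ is an $n\times w$ matrix whose columns span $W$, together with a set $J$ of $w$ rows on which this matrix is the identity. A vector of $W$ is determined by its coordinates in $J$. Every linear form on $W$ is the restriction of a unique $x\in V$ supported on $J$. With $O(n^2w)$ operations we can compute either $w$ rows of an arbitrary slice, or the whole slice $T(x)$ when $x$ has $w$ nonzero entries.

A \emph{random element} of a subspace is a combination of a basis with independent coefficients from $\Sigma$. By the Schwartz--Zippel lemma, a nonzero polynomial of degree $e$ with coefficients in $\Kb$ vanishes at a random element with probability at most $e/|\Sigma|$. Each step of our algorithms is analysed assuming that the earlier random choices were good. A run that divides by zero or exceeds the stated time bound is aborted.

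The next lemma is classical~\cite{Fla62}.

\begin{lemma}\label{lem:flanders}
Let $\mathcal L$ be a linear space of matrices over $\Kb$, and let $M\in\mathcal L$ have maximal rank. Then $M'(\ker M)\subseteq\im M$ for every $M'\in\mathcal L$.
\end{lemma}
\begin{proof}
Let $Mv_1,\dots,Mv_r$ be a basis of $\im M$. Suppose that $Mv=0$ and $M'v\notin\im M$. The $r+1$ vectors $(M+tM')v_j$ and $M'v$ are independent for $t=0$, hence also for some $t\ne0$. They all lie in $\im(M+tM')$, which contradicts maximality.
\end{proof}

\subsection{Split Subspaces and Separating Operators}\label{sec:split}

For the analysis, fix a decomposition~\eqref{eq:dec} into indecomposable tensors over $\Kb$. The algorithm has no access to it. Choose a complement $E_0$ of $F$, so that after extending scalars $E=\bigoplus_{i=0}^sE_i$. Let $V=\bigoplus_{i=0}^sV_i$ be the dual decomposition. We call these subspaces \emph{pieces}. Statements about pieces, eigenspaces and diagonalisability are always understood over $\Kb$.

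A subspace is \emph{split} if it is the sum of its intersections with the pieces. A split subspace and its dual inherit pieces indexed by $i$. A linear map between such spaces is \emph{split} if it sends the $i$-th piece to the $i$-th piece for all $i$. Sums, products and transposes of split maps are split. So are their kernels and images, as well as sums, intersections and annihilators of split subspaces. By~\eqref{eq:dec}, \emph{every slice $T(x):V\to E$ is split}.

\begin{definition}
An operator $D$ on a split subspace $W\subseteq F$ is \emph{separating} if it is diagonalisable and each of its eigenspaces is contained in a single piece.
\end{definition}

If $D$ is separating, each eigenvalue belongs to one piece, and the projections of $W$ onto its pieces are polynomials in $D$ over $\Kb$. Hence every operator that commutes with $D$ is split.

Let $D$ be diagonalisable with eigenprojections $\Pi_\lambda$. For a map $C:W\to W$ we put $C_{\lambda\mu}=\Pi_\lambda C\Pi_\mu$. For a map $C:W^*\to W$ we put $C_{\lambda\mu}=\Pi_\lambda C\Pi_\mu\tp$. When $D$ is separating, $C$ is split if and only if $C_{\lambda\mu}=0$ whenever $\lambda$ and $\mu$ belong to different pieces.

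\subsection{Linear Algebra Without Eigenvalues}

The Frobenius normal form of an $N\times N$ matrix, together with a transition matrix, can be computed over any field in $O(N^3)$ operations~\cite{Sto00}. In particular this gives the minimal polynomial. The following consequences use standard techniques; we include the proof because the exact cost matters.

\begin{lemma}\label{lem:la}
Let $D$ be an operator on an $N$-dimensional space $W$. Each of the following can be computed in $O(N^3)$ operations:
\begin{enumerate}
\item[(a)] $g(D)$, for a given polynomial $g$ of degree at most $N$;
\item[(b)] a diagonalisable operator whose eigenspaces are the generalized eigenspaces of $D$;
\item[(c)] if $D$ is diagonalisable and $C$ is a map $W\to W$ or $W^*\to W$, a map $A$ of the same type with $A_{\lambda\mu}=C_{\lambda\mu}/(\lambda-\mu)$ for all $\lambda\ne\mu$;
\item[(d)] if $D$ is diagonalisable and $U$ is an invariant subspace, a projection onto $U$ that commutes with $D$.
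\end{enumerate}
\end{lemma}
\begin{proof}
Work in a basis where $D$ is in Frobenius form. Then $D$ has at most $2N$ nonzero entries, so multiplying a matrix by $D$ or $D\tp$ costs $O(N^2)$. Horner's rule gives (a). Let $\chi$ be the minimal polynomial of $D$.

(b) If the characteristic is a prime $p\le N$, take $D^q$, where $q$ is the least power of $p$ with $q\ge N$. It is computed by (a) after reducing $t^q$ modulo $\chi$. Otherwise take the semisimple part of $D$. By Chevalley's classical construction it equals $g(D)$, where $g$ is obtained from $t$ by $\lceil\log_2N\rceil$ Newton steps $g\leftarrow g-\varphi(g)/\varphi'(g)$ modulo $\chi$, with $\varphi=\chi/\gcd(\chi,\chi')$. A step takes $O(N)$ products and one inversion modulo $\chi$. With fast polynomial arithmetic~\cite{vzGG}, the total is $O(N^3)$.

(c) Let $D^\circ=D$ or $D^\circ=D\tp$, according to the type of $C$. For a polynomial $\psi$, consider the divided differences
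\[
\psi[a,b]=\frac{\psi(a)-\psi(b)}{a-b},\qquad \psi[a,b,b]=\frac{\psi[a,b]-\psi'(b)}{a-b}.
\]
They are polynomials in $a,b$. Replacing $\psi(t)$ by $t\psi(t)+c$ replaces them by $\psi(a)+b\,\psi[a,b]$ and $\psi[a,b]+b\,\psi[a,b,b]$. Start from three zero matrices, and for each coefficient $c$ of $\chi$, from the leading one down, update
\[
(H_0,H_1,H_2)\leftarrow(DH_0+cC,\ H_0+H_1D^\circ,\ H_1+H_2D^\circ).
\]
This costs $O(N^3)$, and at the end $(H_2)_{\lambda\mu}=\chi[\lambda,\mu,\mu]\,C_{\lambda\mu}$. For distinct roots $\lambda,\mu$ of $\chi$ we have $\chi[\lambda,\mu,\mu]=-\chi'(\mu)/(\lambda-\mu)$. The roots of $\chi$ are simple, so we can take $A=-H_2\,\chi'(D^\circ)^{-1}$.

(d) Apply (c) to any projection $C$ onto $U$. Then $C-(DA-AD)=\sum_\lambda\Pi_\lambda C\Pi_\lambda$. This map commutes with $D$. Since $\Pi_\lambda U\subseteq U$, it takes values in $U$ and is the identity on $U$.
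\end{proof}

\section{Merging Eigenvalues}\label{sec:merge}

We first recall when a diagonal matrix preserves a subspace $U$. Given a basis $f_1,\dots,f_N$ of the ambient space, write a basis of $U$ in reduced echelon form:
\begin{equation}\label{eq:rref}
\eta_p=f_p+\sum_{q\in Q}a_{pq}f_q\qquad(p\in P),
\end{equation}
where $[N]$ is the disjoint union of $P$ and $Q$. The \emph{fundamental graph} of $U$ has vertex set $[N]$ and an edge $pq$ whenever $a_{pq}\ne0$. The matrix $\operatorname{diag}(\gamma)$ preserves $U$ if and only if it sends each $\eta_p$ to $\gamma_p\eta_p$. This happens if and only if $\gamma$ is constant on the connected components of the graph.

\begin{lemma}\label{lem:stab}
Let $D\in M_N(\K)$ be diagonalisable with minimal polynomial $\chi$, and let $U\subseteq\K^N$ be a subspace. A basis of
\[
\Gamma=\{g\in\K[t]/(\chi): g(D)U\subseteq U\}
\]
can be computed in $O(N^3)$ operations, with failure probability at most $2N/|\Sigma|$.
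\end{lemma}
\begin{proof}
Pick random elements $u\in U$ and $v\in U^\perp$. Compute the vectors $D^ju$ and $(D\tp)^jv$ for $j<\deg\chi$, and solve the linear system
\begin{equation}\label{eq:probe}
g(D)u\in U,\qquad g(D)\tp v\in U^\perp
\end{equation}
in the coefficients of $g$. This costs $O(N^3)$. Every element of $\Gamma$ is a solution. We show that with high probability there are no others.

Take for $f_1,\dots,f_N$ an eigenbasis of $D$, and write $g(D)=\operatorname{diag}(\gamma)$. Write $u=\sum_{p\in P}u_p\eta_p$ and $v_q=v(f_q)$ for $q\in Q$. The $u_p$ and the $v_q$ are linear coordinates on $U$ and on $U^\perp$. The two conditions in~\eqref{eq:probe} read
\[
\sum_{p}a_{pq}u_p(\gamma_q-\gamma_p)=0\quad(q\in Q),\qquad
\sum_{q}a_{pq}v_q(\gamma_p-\gamma_q)=0\quad(p\in P).
\]
Multiply these equations by $v_q$ and by $u_p$ respectively. We obtain $L\gamma=0$, where $L$ is the Laplacian of the fundamental graph with edge weights $a_{pq}u_pv_q$.

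Delete from $L$ the row and column of one vertex in each component. By the matrix-tree theorem, the remaining minor is
\[
\Delta=\sum_{\mathcal F}\ \prod_{pq\in\mathcal F}a_{pq}u_pv_q ,
\]
where $\mathcal F$ ranges over the maximal spanning forests. This polynomial in the $u_p,v_q$ has degree at most $2N$. To see that it is nonzero, substitute $t^{2^j}$ for the variable attached to vertex $j$. The edges get distinct exponents $2^p+2^q$, so the forest of maximum total exponent is unique, and its term cannot cancel.

Thus $\Delta\ne0$ with probability at least $1-2N/|\Sigma|$. In that case $\ker L$ consists only of the vectors that are constant on components. Hence every solution of~\eqref{eq:probe} lies in $\Gamma$.
\end{proof}

\begin{corollary}\label{cor:merge}
Let $D$ be a separating operator on a space $W$ of dimension $w$. In $O(w^3)$ operations, with failure probability $O(w^2/|\Sigma|)$, one can compute a separating operator $D'\in\K[D]$ with either one of the following properties:
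\begin{enumerate}
\item[(a)] $D'$ preserves a given split subspace $U\subseteq W$;
\item[(b)] $D'$ is compatible with every member of a linear space $\mathcal L$ of split symmetric maps $W^*\to W$, of which we are given one random element $M$.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) Compute $\Gamma$ by Lemma~\ref{lem:stab} and let $D'=g(D)$ for a random $g\in\Gamma$. Since $U$ is split, the projections onto the pieces of $W$ belong to $\Gamma\otimes\Kb$. So if $\lambda$ and $\mu$ are eigenvalues of $D$ from different pieces, the linear form $g\mapsto g(\lambda)-g(\mu)$ is nonzero on $\Gamma$. With probability at least $1-w^2/|\Sigma|$ none of these forms vanishes at $g$, and then $D'$ is separating.

(b) The operator $g(D)$ is compatible with $M$ if and only if $g(D\tp\oplus D)$ preserves the graph of $M$ in $W^*\oplus W$. Lemma~\ref{lem:stab} computes the space of these $g$. Over $\Kb$ it contains the projections onto the pieces, because $M$ is split. As in (a), a random element of it gives a separating operator. Now compatibility with $M$ means that $g(\lambda)=g(\mu)$ whenever $M_{\lambda\mu}\ne0$. With probability at least $1-w^2/|\Sigma|$, every block $(\lambda,\mu)$ that is nonzero for some member of $\mathcal L$ is nonzero for $M$. Then $g(D)$ is compatible with all of $\mathcal L$.
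\end{proof}

\section{The Kernel Chain}\label{sec:chain}

In this section we compute the common kernel of the slices $T(x)$, where $x$ ranges over a given subspace $P\subseteq V$. For $P=V$ the common kernel is $F^\perp$, and it could also be obtained from the rank algorithm of~\cite{CKL13}. We will however need the intermediate spaces of the computation, as well as the case $P\ne V$.

\begin{algorithm}[H]
\caption{Kernel chain (CHAIN)}\label{alg:chain}
\KwIn{A symmetric tensor $T$ and a subspace $P\subseteq V$.}
Set $N_0=V$ and $W_0=E$\;
\For{$m=1,2,\dots$}{
Pick a random $x_m\in P$\;
Compute the kernel $N_m$ and the image $W_m$ of the restriction of $T(x_m)$ to $N_{m-1}$\;
\lIf{$W_m=0$}{set $\ell=m-1$ and stop}
Compute a normalised basis of $W_m$, with row set $J_m$, and a map $Y_m:W_m\to N_{m-1}$ such that $T(x_m)Y_m$ is the identity of $W_m$\;
}
\end{algorithm}

Put $w_m=\dim W_m$. For $m\ge1$ we have $w_m=\dim N_{m-1}-\dim N_m$, so
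\begin{equation}\label{eq:sum}
w_0+w_1+\dots+w_\ell\le2n .
\end{equation}

\begin{theorem}\label{thm:chain}
Algorithm~\ref{alg:chain} can be implemented in $O(n^3)$ operations so that, with probability $1-O(n^2/|\Sigma|)$, its output is correct and
\begin{equation}\label{eq:chain}
T(x)N_m\subseteq W_m\qquad\text{for all }x\in P\text{ and all }m .
\end{equation}
In that case $W_0\supseteq W_1\supseteq\dots\supseteq W_\ell$ and $N_\ell=\bigcap_{x\in P}\ker T(x)$.
\end{theorem}
\begin{proof}
Consider the linear space of the restrictions $T(x)|_{N_{m-1}}$, for $x\in P\otimes\Kb$. With probability at least $1-n/|\Sigma|$, the restriction of $T(x_m)$ has maximal rank in this space. Lemma~\ref{lem:flanders} then gives~\eqref{eq:chain}. There are at most $n+1$ iterations, which proves the probability bound. Applying~\eqref{eq:chain} to $x_{m+1}$ gives $W_{m+1}\subseteq W_m$. At the last iteration $W_{\ell+1}=0$, so $N_\ell=N_{\ell+1}$ is killed by every $T(x)$ with $x\in P$. Conversely, the common kernel is contained in every $N_m$.

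\textbf{Running Time:} At iteration $m$ we know that $T(x_m)N_{m-1}\subseteq W_{m-1}$. It is therefore enough to compute the rows $J_{m-1}$ of $T(x_m)$, where $J_0=[n]$.
\begin{enumerate}
\item Forming $x_m$, computing these rows and multiplying them by the basis of $N_{m-1}$ costs $O(n^2w_{m-1})$.
\item The resulting matrix has $w_{m-1}$ rows. Its reduced echelon form costs $O(nw_{m-1}^2)$ and selects $w_m$ pivot vectors in the basis of $N_{m-1}$.
\item A basis of $N_m$ is obtained by subtracting from each non-pivot vector a combination of the pivot vectors. This costs $O(n^2w_m)$.
\item The images of the pivot vectors form a basis of $W_m$. We recover their full coordinates from the basis of $W_{m-1}$, normalise, and obtain $Y_m$ in $O(nw_{m-1}^2)$ operations.
\end{enumerate}
Iteration $m$ thus costs $O(n^2w_{m-1})$, and the total is $O(n^3)$ by~\eqref{eq:sum}.
\end{proof}

From now on $N_m$, $W_m$, $x_m$, $J_m$ and $Y_m$ refer to the chain for $P=V$. We put $F_m=N_m^\perp$.

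\begin{corollary}\label{cor:chain}
The spaces $N_m$, $W_m$ and $F_m$ are split, and
\[
W_\ell\subseteq\dots\subseteq W_1=F_1\subseteq\dots\subseteq F_\ell=F,\qquad \dim F_m-\dim F_{m-1}=w_m .
\]
Moreover $\im T(k)\subseteq W_m$ for every $k\in N_m$.
\end{corollary}
\begin{proof}
The spaces are split because the slices are. We have $W_1=F_1$ because $T(x_1)$ is symmetric. For $k\in N_m$ and $x\in V$, equations~\eqref{eq:sym} and~\eqref{eq:chain} give $T(k)x=T(x)k\in W_m$. The rest follows from Theorem~\ref{thm:chain}.
\end{proof}

\section{Direct Sum Decomposition in Linear Time}\label{sec:main}

The following data will be carried along the chain.

\begin{definition}\label{def:state}
A \emph{state at level $m$} is a pair $(D_m,\rho_m)$ such that:
\begin{itemize}
\item $D_m$ is a separating operator on $W_m$, compatible with $T(k)$ for every $k\in N_m$;
\item $\rho_m:E\to W_m$ is a projection whose restriction to $F_m$ is split.
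\end{itemize}
\end{definition}

The first condition makes sense by the last assertion of Corollary~\ref{cor:chain}.

\subsection{The First Level}

\begin{lemma}\label{lem:first}
A state at level $1$ can be computed in $O(n^3)$ operations, with failure probability $O(n^2/|\Sigma|)$.
\end{lemma}
\begin{proof}
Since $F_1=W_1$, any projection onto $W_1$ can serve as $\rho_1$. To construct $D_1$, consider
\[
\mathcal Y=\{y\in V: T(y)N_1=0\}=\bigcap_{k\in N_1}\ker T(k).
\]
The two descriptions agree by~\eqref{eq:sym}. We compute $\mathcal Y$ by running Algorithm~\ref{alg:chain} with $P=N_1$.

For $y\in\mathcal Y$ we have $\ker T(x_1)=N_1\subseteq\ker T(y)$, and so $\im T(y)\subseteq N_1^\perp=W_1$. Hence there is a unique operator $\Lambda(y)$ on $W_1$ such that
\[
\Lambda(y)\,T(x_1)=T(y).
\]
It depends linearly on $y$. It is split, because it sends $W_1\cap E_i=T(x_1)V_i$ to $T(y)V_i\subseteq E_i$. Let $\Lambda_i(y)$ be its restriction to $W_1\cap E_i$, and let $r_i$ be the dimension of this space.

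Let $x_1^{(i)}$ be the component of $x_1$ in $V_i$. Then $T(x_1^{(i)})$ equals $T(x_1)$ followed by the projection onto $E_i$. Therefore $x_1^{(i)}\in\mathcal Y\otimes\Kb$, and
\[
\Lambda_i(x_1^{(i)})=I,\qquad\Lambda_j(x_1^{(i)})=0\quad(j\ne i).
\]
It follows that for $i\ne j$ with $r_i,r_j>0$, the resultant of the characteristic polynomials of $\Lambda_i(y)$ and $\Lambda_j(y)$ is a nonzero polynomial on $\mathcal Y$. Its degree is at most $r_ir_j$. So for a random $y\in\mathcal Y$, the spectra of the $\Lambda_i(y)$ are pairwise disjoint with probability at least $1-n^2/|\Sigma|$. Each generalized eigenspace of $\Lambda(y)$ then lies in one piece, and Lemma~\ref{lem:la}(b) produces a separating operator on $W_1$.

Finally, we obtain $D_1$ from Corollary~\ref{cor:merge}(b) with $\mathcal L=\{T(k):k\in N_1\}$. Besides the call to Algorithm~\ref{alg:chain}, we have used three slices and $O(n^3)$ operations of linear algebra.
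\end{proof}

\subsection{Lifting Along the Chain}

In the next algorithm $2\le m\le\ell$, and we abbreviate $W=W_m$. Maps into $W$ are also regarded as maps into $E$.

\begin{algorithm}[H]
\caption{Lifting from level $m-1$ to level $m$ (LIFT)}\label{alg:lift}
\KwIn{A state $(D_{m-1},\rho_{m-1})$.}
\KwOut{A state $(D_m,\rho_m)$ and a map $G_m:W^*\to E$.}
By Corollary~\ref{cor:merge}(a), compute a separating $D'\in\K[D_{m-1}]$ that preserves $W$. Set $D_m=D'|_W$\;
By Lemma~\ref{lem:la}(d), compute a projection $\pi:W_{m-1}\to W$ that commutes with $D'$. Set $\rho=\pi\rho_{m-1}$\;
Let $\xi=x_m|_{W_{m-1}}$. Let $x,x'\in V$ be supported on $J_{m-1}$, with restrictions $\xi$ and $(D')\tp\xi$ to $W_{m-1}$. Compute $S=T(x)$ and $S'=T(x')$\;
Compute $C=\rho S'\rho\tp-\rho S\rho\tp D_m\tp$, a map $W^*\to W$\;
By Lemma~\ref{lem:la}(c), compute $\widehat A:W^*\to W$ with $\widehat A_{\lambda\mu}=C_{\lambda\mu}/(\lambda-\mu)$ for all eigenvalues $\lambda\ne\mu$ of $D_m$\;
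Set $G_m=S\rho\tp-\widehat A$ and $\rho_m=\rho-(\rho G_m)Y_m\tp$\;
\end{algorithm}

\begin{theorem}\label{thm:lift}
With probability $1-O(w_{m-1}^2/|\Sigma|)$, Algorithm~\ref{alg:lift} outputs a state at level $m$ and an injective split map $G_m:W_m^*\to E$ such that
\[
F_m=F_{m-1}\oplus\im G_m .
\]
It performs $O(n^2w_{m-1})$ operations.
\end{theorem}
\begin{proof}
Only Step 1 is randomized, and we assume that it succeeds. Write $D=D_m$, $G=G_m$ and $Y=Y_m$.

\textbf{The operator.} Since $D'$ is a polynomial in $D_{m-1}$, it is compatible with $T(k)$ for all $k\in N_{m-1}$. Its restriction $D$ is separating. For $k\in N_m$ the image of $T(k)$ lies in $W$, where $D'$ acts as $D$. So $D$ is compatible with $T(k)$. This is the first condition of Definition~\ref{def:state}.

\textbf{The two slices.} Let $k\in N_{m-1}$, and view $T(k)$ as a map $W_{m-1}^*\to W_{m-1}$. By~\eqref{eq:sym} and compatibility,
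\begin{equation}\label{eq:two}
\begin{aligned}
Sk&=T(k)\xi=T(x_m)k\in W,\\
S'k&=T(k)(D')\tp\xi=D'\,T(k)\xi=DSk .
\end{aligned}
\end{equation}
In particular $SY$ is the identity of $W$. Also $SN_m=0$, so $\im S\subseteq F_m$.

\textbf{The map $G$ is split.} The projection $\pi$ is split because it commutes with $D'$. Hence $\rho:E\to W$ is a projection whose restriction to $F_{m-1}$ is split. Over $\Kb$, extend this restriction to a split map $\rho_0:E\to W$, by declaring it to be zero on a split complement of $F_{m-1}$. Since $W\subseteq F_{m-1}$, both $\rho$ and $\rho_0$ are the identity on $W$.

The difference $\rho-\rho_0$ vanishes on $F_{m-1}$, so the map $Z=\rho\tp-\rho_0\tp:W^*\to V$ takes values in $N_{m-1}$. Put $A=SZ$. By~\eqref{eq:two}, $A$ maps $W^*$ into $W$, and $S'Z=DA$. Using the symmetry of $S$ and $S'$ we get
\begin{align*}
\rho S\rho\tp&=\rho_0S\rho_0\tp+\rho SZ+(\rho_0SZ)\tp=\rho_0S\rho_0\tp+A+A\tp,\\
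\rho S'\rho\tp&=\rho_0S'\rho_0\tp+\rho S'Z+(\rho_0S'Z)\tp=\rho_0S'\rho_0\tp+DA+A\tp D\tp.
\end{align*}
The terms in $A\tp$ cancel in Step 4, and we are left with
\[
C=C_0+DA-AD\tp,\qquad\text{where } C_0=\rho_0S'\rho_0\tp-\rho_0S\rho_0\tp D\tp\text{ is split}.
\]
Let $\lambda,\mu$ be eigenvalues of $D$ from different pieces. Then $\lambda\ne\mu$ and $(C_0)_{\lambda\mu}=0$. Hence $C_{\lambda\mu}=(\lambda-\mu)A_{\lambda\mu}$, that is, $\widehat A_{\lambda\mu}=A_{\lambda\mu}$. This shows that $A-\widehat A$ is split. Therefore
\[
G=S\rho_0\tp+SZ-\widehat A=S\rho_0\tp+(A-\widehat A)
\]
is a sum of two split maps.

\textbf{The complement.} The image of $G$ lies in $\im S+W\subseteq F_m$. The map $Y\tp:E\to W^*$ vanishes on $F_{m-1}$, because $Y$ takes values in $N_{m-1}$. In particular $Y\tp\widehat A=0$, and so
\[
Y\tp G=Y\tp S\rho\tp=(\rho SY)\tp=I .
\]
Thus $G$ is injective and its image meets $F_{m-1}$ trivially. Since $\dim F_m-\dim F_{m-1}=w_m$, we obtain $F_m=F_{m-1}\oplus\im G$.

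\textbf{The projection.} On $F_m$, the map $I-GY\tp$ is the projection onto $F_{m-1}$ along $\im G$. It is split because these two spaces are. Hence $\rho_m=\rho(I-GY\tp)$ is split on $F_m$, and it is the identity on $W$. This is the second condition of Definition~\ref{def:state}.

\textbf{Running Time:} The calls to Corollary~\ref{cor:merge} and Lemma~\ref{lem:la} cost $O(w_{m-1}^3)$. The vectors $x,x'$ have at most $w_{m-1}$ nonzero entries, so $S$ and $S'$ cost $O(n^2w_{m-1})$. In each remaining matrix product, one of the three dimensions is at most $w_{m-1}$ and the other two are at most $n$.
\end{proof}

\subsection{Finishing the proof of Theorem~\ref{thm:main}}\label{sec:finish}

\begin{algorithm}[H]
\caption{Direct sum decomposition in linear time}\label{alg:main}
\KwIn{A nonzero symmetric tensor $T\in(\K^n)^{\otimes3}$.}
\KwOut{A basis of $F$ and a splitting operator $X$.}
Run Algorithm~\ref{alg:chain} with $P=V$\;
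Compute a state $(D_1,\rho_1)$ by Lemma~\ref{lem:first}\;
For $m=2,\dots,\ell$, compute $(D_m,\rho_m)$ and $G_m$ by Algorithm~\ref{alg:lift}\;
Pick random $c_1,\dots,c_\ell\in\Sigma$. On $F=W_1\oplus\im G_2\oplus\dots\oplus\im G_\ell$, let $\Theta$ act as $D_1+c_1I$ on $W_1$ and as $G_m(D_m\tp+c_mI)G_m^{-1}$ on $\im G_m$\;
Apply Corollary~\ref{cor:merge}(b) to $\Theta$ and $\mathcal L=\{T(z):z\in V\}$. Output the result $X$\;
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The decomposition of $F$ in Step 4 follows from Theorem~\ref{thm:lift}. Each eigenspace of $D_m\tp$ lies in one piece of $W_m^*$, and $G_m$ is split and injective. So each of the $\ell$ blocks of $\Theta$ is separating. With probability at least $1-n^2/|\Sigma|$, the shifts $c_m$ make the spectra of different blocks disjoint. Then $\Theta$ is separating on $F$.

Consequently $X$ is separating and compatible with every slice. Write $T$ in an eigenbasis of $X$, with eigenvalues $\lambda_a$. Compatibility says that $T_{abc}=0$ unless $\lambda_a=\lambda_b$. By symmetry, $T_{abc}=0$ unless $\lambda_a=\lambda_b=\lambda_c$. Thus $T$ is a direct sum with one term in each eigenspace of $X$. None of these terms is zero, since $F$ is the essential space. Each $E_i$ is a sum of eigenspaces of $X$, and the corresponding terms add up to $T^i$. Since $T^i$ is indecomposable, $E_i$ is a single eigenspace. So $X$ is a splitting operator.

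\textbf{Probability Analysis:} Steps 1, 2, 4 and 5 each fail with probability $O(n^2/|\Sigma|)$. So does Step 3, because $\sum_mw_m^2\le4n^2$ by~\eqref{eq:sum}.

\textbf{Complexity Analysis:} Steps 1 and 2 cost $O(n^3)$ by Theorem~\ref{thm:chain} and Lemma~\ref{lem:first}. Step 3 costs $\sum_mO(n^2w_{m-1})=O(n^3)$. Steps 4 and 5 need one more slice, its expression in the basis of $F$, and one call to Corollary~\ref{cor:merge}. This is again $O(n^3)$.
\end{proof}

We have not used the uniqueness of the finest decomposition. In fact the proof recovers it in every characteristic. Over $\Kb$ and for large $\Sigma$, the algorithm finds the decomposition fixed in Section~\ref{sec:split} with probability greater than $1/2$, whichever decomposition into indecomposables was fixed. It follows that \emph{every direct sum decomposition is obtained by grouping terms of the finest decomposition over $\Kb$}. A product of projections defined over $\K$ is defined over $\K$, so there is also a unique finest decomposition over $\K$.

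\section{Extensions and Applications}\label{sec:ext}

\subsection{Higher Order and Ordinary Tensors}

\begin{proof}[Proof of Theorem~\ref{thm:general}(a)]
Take $|\Sigma|\ge cn^{d-1}$, where $c$ is a large constant depending on $d$.

\textbf{Symmetric tensors of order $d$.} Fix a decomposition into indecomposables over $\Kb$, and define pieces as in Section~\ref{sec:split}. Fixing the last $d-3$ indices of $T$ gives $n^{d-3}$ symmetric tensors $T_\nu$ of order $3$. Their essential spaces $F_\nu$ are split and span $F$. Each $T_\nu$ lies in $\bigoplus_iE_i^{\otimes3}$. By the remark at the end of Section~\ref{sec:finish}, a splitting operator $X_\nu$ for $T_\nu$ is therefore separating on $F_\nu$. We compute these operators by Theorem~\ref{thm:main}.

We go through the indices $\nu$, maintaining a split subspace $F'$, initially zero, with a separating operator. Corollary~\ref{cor:merge}(a) turns $X_\nu$ into a separating operator that preserves $F'\cap F_\nu$. Lemma~\ref{lem:la}(d) gives an invariant complement $H$ of this intersection in $F_\nu$. We replace $F'$ by $F'\oplus H$, and on $H$ we use the restricted operator with a random shift. This costs $O(n^3)$ for each $\nu$, and ends with a separating operator on $F$.

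We then apply Corollary~\ref{cor:merge}(b) to the span of the $n^{d-2}$ matrices obtained by fixing all but two indices of $T$. A random combination of them costs $O(n^d)$. Exactly as in Section~\ref{sec:finish}, the result is a splitting operator, and uniqueness follows.

\textbf{Ordinary tensors.} Let $T\in U_1\otimes\dots\otimes U_d$. Let $\widetilde T$ be the symmetric tensor on $U_1\oplus\dots\oplus U_d$ obtained by summing the $d!$ permutations of $T$. Every decomposition of $T$ gives a decomposition of $\widetilde T$. Conversely, the group of scalings $(t_1,\dots,t_d)\in(\Kb^*)^d$ with $\prod_jt_j=1$ fixes $\widetilde T$, so it permutes the indecomposable summands of $\widetilde T$. This group is divisible and hence has no nontrivial finite quotient. So it preserves each $E_i$. It acts on the $U_j$ by distinct characters, and therefore $E_i=\bigoplus_j(E_i\cap U_j)$. Thus the finest decomposition of $\widetilde T$ gives that of $T$.

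\textbf{Bases over $\K$.} Factor the minimal polynomial of $X$ as $\prod_j\chi_j$. A projection that lies in $\Kb[X]$ and is defined over $\K$ lies in $\K[X]$. So the spaces of the finest decomposition over $\K$ are the $\ker\chi_j(X)$. They are read off the Frobenius form of $X$ in $O(n^3)$ operations: a companion block $\K[t]/(\psi)$ with $\chi_j\mid\psi$ contributes the vectors $t^a\psi/\chi_j$ for $0\le a<\deg\chi_j$.

\textbf{Finite fields.} If $\mathbb F_q$ is too small to contain $\Sigma$, we work in an extension of degree $O(\log n)$. The factorization takes $n^2\log^{O(1)}(nq)$ bit operations~\cite{vzGG}. By uniqueness, the map $a\mapsto a^q$ permutes the spaces found over the extension. We find the permutation by applying this map to one vector from each space. The sums over its orbits form the finest decomposition over $\mathbb F_q$, and their reduced echelon bases have entries in $\mathbb F_q$.
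\end{proof}

\subsection{Algebras}

The passage from a bilinear map to the algebra it comes from is similar to the one used for groups in~\cite{Wil10}. Some care is needed because the annihilator may be nonzero.

\begin{proof}[Proof of Theorem~\ref{thm:general}(b)]
Let $\A$ be the algebra. Put $L=\{a:a\A=0\}$ and $R=\{a:\A a=0\}$, and let $\A^2$ be the span of all products. The multiplication tensor has essential spaces $(\A/L)^*$, $(\A/R)^*$ and $\A^2$. Its finest decomposition over $\K$ cuts each of $\A/L$, $\A/R$ and $\A^2$ into $s$ nonzero pieces. The product of pieces $i$ and $j$ is zero if $i\ne j$, and lies in piece $i$ if $i=j$. For $I\subseteq[s]$, let $e_I$ be the projection onto the pieces indexed by $I$, in each of these spaces.

Let $\phi:\A\to\A/L\oplus\A/R$ be the natural map. Call $I$ \emph{admissible} if $e_I$ preserves $\phi(\A)$ and $e_I\phi=\phi e_I$ on $\A^2$. In bases adapted to the pieces, each condition says that a diagonal matrix preserves a subspace, namely an image and a graph. We compute the two fundamental graphs~\eqref{eq:rref} and identify the vertices that belong to the same index $i$. The admissible sets are the unions of components of the resulting graph on $[s]$.

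For each component $I$, choose a basis of a complement of $\phi(e_I\A^2)$ in $e_I\phi(\A)$, and lift it to $\A$. Let $\A_I$ be spanned by these lifts and by $e_I\A^2$. Let $\A_0$ be a complement of $\ker\phi\cap\A^2$ in $\ker\phi$. All this takes $O(n^3)$ operations. The lifts form a basis of $\A/(\ker\phi+\A^2)$, so
\[
\A=\A_0\oplus\bigoplus_I\A_I .
\]
Since $\phi(\A_I)\subseteq e_I\phi(\A)$, products between different terms vanish, and $\A_I\A_I\subseteq e_I\A^2\subseteq\A_I$. So all the terms are ideals. Any basis of $\A_0$ splits it into one-dimensional ideals.

It remains to show that $\A_I$ is indecomposable. Suppose that $\A_I=\mathcal J\oplus\mathcal J'$ for two ideals. The projections of $\A$ onto $\mathcal J$ and $\mathcal J'$ decompose the multiplication tensor. They therefore induce $e_{J}$ and $e_{J'}$ for two admissible sets $J,J'$ that partition $I$. Since $I$ is a component, we may assume that $J=\emptyset$. Then $\phi(\mathcal J)=0$ and $\mathcal J\cap\A^2=0$. But $\ker\phi\cap\A_I\subseteq\A^2$ by construction. Hence $\mathcal J=0$.
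\end{proof}

For odd $p$, the Baer correspondence identifies groups of exponent $p$ and class $2$ with two-step nilpotent Lie algebras over $\mathbb F_p$, and it preserves direct products. Such a group of order $p^n$, given by these structure constants, can thus be split into directly indecomposable factors in $n^3\log^{O(1)}(np)$ bit operations.

\subsection{Approximation and Bit Complexity over the Complex Numbers}

We use the following result of Banks, Garza-Vargas, Kulkarni and Srivastava~\cite{BGKS}. Given $M\in M_n(\C)$ with $\|M\|\le1$ and $\delta>0$, one can compute an invertible matrix $Q$ and a diagonal matrix $\Delta$ such that $\|M-Q\Delta Q^{-1}\|\le\delta$. This takes $O(T_{MM}(n)\log^2(n/\delta))$ operations and succeeds with probability $1-O(1/n)$.

\begin{proof}[Proof of Theorem~\ref{thm:complex}(a)]
Compute a splitting operator $X$ with $|\Sigma|\ge n^3$. If $F\ne\C^n$, extend $X$ by a new eigenvalue on the Hermitian complement of $F$. The corresponding eigenprojection has norm $1\le B$. It is known exactly, so its approximation can be discarded at the end. The eigenvalues of $X$ may be very close to each other, so we first replace $X$ by a better polynomial in $X$.

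Let $v$ be a standard complex Gaussian vector. Since $\|P_i\|\ge1$, with probability $1-O(1/n)$ we have $\|v\|\le n$ and $\|P_iv\|\ge1/n$ for all $i$. The vectors $X^jv$ span the same space as the $P_iv$. Compute an orthonormal basis of this space, draw a standard Gaussian vector $u$ in it, and solve $u=g(X)v$ for $g$. By Lemma~\ref{lem:la}(a), we obtain $X'=g(X)=\sum_i\gamma_iP_i$ in $O(n^3)$ operations.

With probability $1-O(1/n)$ we have $\|u\|\le n$. Then $|\gamma_i|=\|P_iu\|/\|P_iv\|\le Bn^2$, and so $\|X'\|\le B^2n^3$. For $i\ne j$, the difference $\gamma_i-\gamma_j$ is a linear form in $u$. It takes the value $1$ at $P_iv$, a vector of norm at most $Bn$. So it is a complex Gaussian of standard deviation at least $1/(Bn)$. By a union bound, with probability at least $1-1/n^2$ all these differences have modulus at least $\eta=1/(Bn^3)$.

Outside the open discs of radius $\eta/5$ around the $\gamma_i$, the resolvent of $X'$ has norm at most $R=5nB/\eta$. Using~\cite{BGKS} after rescaling, compute a matrix $\widetilde X$ in diagonalised form with $\|\widetilde X-X'\|\le\delta=\varepsilon/(2R^2)$. Outside the discs, the resolvent of $\widetilde X$ exists and differs from that of $X'$ by at most $2R^2\delta=\varepsilon$. Integrating over the boundary of disc $i$ shows that the spectral projection of $\widetilde X$ for this disc is within $\varepsilon$ of $P_i$. Two eigenvalues of $\widetilde X$ lie in the same disc if and only if they are at distance less than $\eta/2$. We can therefore form all these projections in $O(n^3)$ operations. Finally, $\log(\|X'\|/\delta)=O(\log(nB/\varepsilon))$.
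\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complex}(b)]
Let $r=\dim F$. We show that only $(n\tau)^{O(1)}$ primes $p$ give different values of $r$ or $s$ over $\overline{\mathbb F}_p$.

Choose a nonzero $r\times r$ minor $\Delta_1$ of the $n\times n^2$ flattening of $T$, on a set of rows $J$. Both over $\C$ and modulo any $p\nmid\Delta_1$, the projection onto the coordinates $J$ is an isomorphism on the essential space. We may therefore replace $T$ by its restriction to $J^3$.

In characteristic $0$ or $p>\max(n,3)$, the centre~\eqref{eq:centre} of this tensor is a commutative algebra that contains the $P_i$, and each of its elements $X$ has a single eigenvalue $\lambda_i(X)$ on $E_i$~\cite{Har75}. Hence the bilinear form $\Tr(XY)=\sum_i(\dim E_i)\lambda_i(X)\lambda_i(Y)$ has rank $s$ on the centre.

Let $\Delta_2$ be a maximal nonzero minor of the system~\eqref{eq:centre}. Cramer's rule gives an integer basis of the centre that remains a basis modulo any $p\nmid\Delta_2$. Let $\Delta_3$ be a maximal nonzero minor of the matrix of the trace form in this basis. The integer $\Delta_1\Delta_2\Delta_3$ has $(n\tau)^{O(1)}$ bits, and every prime $p>\max(n,3)$ that does not divide it preserves $r$ and $s$.

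These integers are needed only for the analysis. The algorithm picks a random prime with $c\log(n\tau)$ bits, for a large constant $c$. It reduces $T$ modulo this prime, runs Algorithm~\ref{alg:main} over $\mathbb F_p$, and returns $\dim F$ and the degree of the minimal polynomial of $X$.
\end{proof}

\subsection{Optimality of the Running Time}\label{sec:lower}

\begin{theorem}
Consider a randomized algorithm that finds the finest decomposition of every symmetric tensor in $(\K^n)^{\otimes3}$ with probability at least $2/3$. On some input it reads at least $\frac13\binom n3$ entries in expectation. Over $\C$ this holds even if the input is promised to be $\sum_{i=1}^nu_i^{\otimes3}$, where the $u_i$ are orthogonal and $1\le\|u_i\|\le2$.
\end{theorem}
\begin{proof}
Let $T=\sum_ie_i^{\otimes3}$. For $a<b<c$, let $T^{abc}$ be obtained from $T$ by setting to $1$ the six entries indexed by the permutations of $(a,b,c)$. The coordinate lines decompose $T$ but not $T^{abc}$, so no output is correct for both tensors. The two runs of the algorithm agree until one of these six entries is read. On input $T$, this must therefore happen with probability at least $1/3$. Summing over all triples gives the bound.

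For the last statement, let $\zeta$ be a primitive cube root of unity. The identity
\[
x^3+y^3+z^3+6xyz=\frac13\sum_{j=0}^2(x+\zeta^jy+\zeta^{2j}z)^3
\]
shows that $T^{abc}$ is a sum of cubes of $n$ orthogonal vectors, of norm $1$ or $3^{1/6}$.
\end{proof}

\begin{thebibliography}{HLXY26}

\bibitem[BGKS20]{BGKS} J.~Banks, J.~Garza-Vargas, A.~Kulkarni and N.~Srivastava. Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time. In \emph{FOCS}, 2020.

\bibitem[CKL13]{CKL13} H.~Y. Cheung, T.~C. Kwok and L.~C. Lau. Fast matrix rank algorithms and applications. \emph{J. ACM} 60(5), 2013.

\bibitem[dG00]{dG00} W.~A. de Graaf. \emph{Lie Algebras: Theory and Algorithms}. North-Holland, 2000.

\bibitem[DL08]{DL08} L.~De Lathauwer. Decompositions of a higher-order tensor in block terms, Part II: definitions and uniqueness. \emph{SIAM J. Matrix Anal. Appl.} 30(3), 2008.

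\bibitem[Fla62]{Fla62} H.~Flanders. On spaces of linear transformations with bounded rank. \emph{J. London Math. Soc.} 37, 1962.

\bibitem[GG13]{vzGG} J.~von zur Gathen and J.~Gerhard. \emph{Modern Computer Algebra}, third edition. Cambridge University Press, 2013.

\bibitem[GN76]{GN76} P.~Gordan and M.~Noether. Ueber die algebraischen Formen, deren Hesse'sche Determinante identisch verschwindet. \emph{Math. Ann.} 10, 1876.

\bibitem[Har75]{Har75} D.~K. Harrison. A Grothendieck ring of higher degree forms. \emph{J. Algebra} 35, 1975.

\bibitem[HLXY26]{HLXY26} H.-L. Huang, Y.~Liu, J.~Xiang and Y.~Ye. Direct sum and direct product decompositions of multivariate functions. arXiv:2608.09952, 2026.

\bibitem[HLYZ22]{HLYZ22} H.-L. Huang, H.~Lu, Y.~Ye and C.~Zhang. On centres and direct sum decompositions of higher degree forms. \emph{Linear Multilinear Algebra} 70, 2022.

\bibitem[Kay11]{Kay11} N.~Kayal. Efficient algorithms for some special cases of the polynomial equivalence problem. In \emph{SODA}, 2011.

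\bibitem[KO25]{KO25} P.~Koiran and R.~Oliveira. Tensor decomposition beyond uniqueness, with an application to the minrank problem. arXiv:2510.26587, 2025.

\bibitem[KS22]{KS22} P.~Koiran and S.~Saha. Complete decomposition of symmetric tensors in linear time and polylogarithmic precision. arXiv:2211.07407, 2022.

\bibitem[KS23]{KS23} P.~Koiran and S.~Saha. Absolute reconstruction for sums of powers of linear forms: degree 3 and beyond. \emph{Comput. Complexity} 32, 2023.

\bibitem[KS24]{KS24} P.~Koiran and S.~Saha. Undercomplete decomposition of symmetric tensors in linear time, and smoothed analysis of the condition number. arXiv preprint, March 2024.

\bibitem[KSk21]{KSk21} P.~Koiran and M.~Skomra. Derandomization and absolute reconstruction for sums of powers of linear forms. \emph{Theoret. Comput. Sci.} 887, 2021.

\bibitem[LRA93]{LRA93} S.~E. Leurgans, R.~T. Ross and R.~B. Abel. A decomposition for three-way arrays. \emph{SIAM J. Matrix Anal. Appl.} 14(4), 1993.

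\bibitem[RWZ88]{RWZ88} D.~Rand, P.~Winternitz and H.~Zassenhaus. On the identification of a Lie algebra given by its structure constants, I. \emph{Linear Algebra Appl.} 109, 1988.

\bibitem[Sax06]{Sax06} N.~Saxena. \emph{Morphisms of Rings and Applications to Complexity}. PhD thesis, IIT Kanpur, 2006.

\bibitem[Siv26]{Siv26} S.~Sivan. Polynomial-time tensor decomposition under the Kruskal condition and the Lovitz--Petrov generalization. arXiv:2609.13693, 2026.

\bibitem[Sto00]{Sto00} A.~Storjohann. \emph{Algorithms for Matrix Canonical Forms}. PhD thesis, ETH Z\"urich, 2000.

\bibitem[Wil10]{Wil10} J.~B. Wilson. Finding direct product decompositions in polynomial time. arXiv:1005.0548, 2010.

\end{thebibliography}
\end{document}
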